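# A Short Proof of the Representation Theorem for the Difference Measure of Causal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short, self-contained proofs of Sprenger's two representation theorems for causal strength. The setting is the class of finite causal Bayes nets with binary variables. A measure takes values in $[-1,1]$ and is determined by the base rate of the cause and the two interventional probabilities of the effect. The main theorem concerns measures that (1) ignore base rates when ranking causes of one effect, (2) multiply along chains, (3) give no positive strength to a perfect preventer, and (4) take some value strictly between 0 and 1, as Sprenger's range axiom requires. Each such measure is a signed power of Eells' difference measure, and hence ordinally equivalent to it. The central step is one identity, obtained by exchanging the two links of a chain. No continuity or measurability is assumed.

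## 1 Introduction

How much does a treatment contribute to recovery? A familiar answer subtracts the chance of recovery without the treatment from the chance with it (Eells, 1991). Many other answers have been proposed (e.g., Good, 1961; Cheng, 1997; for a survey, see Fitelson and Hitchcock, 2011), so one would like to know which principles single out the difference.

Sprenger (2016) offers such principles. His main result, Theorem 3 of that paper, derives the difference measure, up to ordinal equivalence, from four conditions. The most important one says that strengths multiply along a causal chain. His proof turns this into a functional equation, establishes five auxiliary facts, and combines them in a calculation that uses negative "probabilities" and other arguments outside the unit square. His other representation theorem, for Pearl's causal effect measure, is reduced to a result of Schippers (2016).[^1]

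The aim of this paper is to simplify these proofs. A product of real numbers does not depend on the order of its factors, but the probabilities in a causal chain do depend on the order of its links. Exchanging two suitable links therefore shows that two different causal relations are equally strong, and this one comparison reduces causal strength to a function of the probability difference.

Section 2 fixes the framework. Section 3 states the conditions and the theorems, and Section 4 compares the argument with earlier work. Complete proofs follow at the end.

[^1]: A revised version appeared as Sprenger (2018), with proofs in an online appendix that I have not been able to consult. My statements of the theorems and my detailed comparisons refer to the 2016 text.

## 2 The Basic Axioms

A *causal model* is a finite directed acyclic graph of propositional variables, with a probability table for each variable given its parents. As in Sprenger's paper, all such models are admitted, including those with probabilities 0 and 1. A compound such as $C\wedge E$ can be added to a model as a deterministic child of its components. The intervention $do(C)$ replaces the table of $C$ by one that makes $C$ certain (Pearl, 2000).

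I call the pair
$$(x,y)=\big(p(E|do(C)),\;p(E|do(\neg C))\big)$$
the *profile* of $C$ for $E$, and $x-y$ its *gap*. A measure of causal strength assigns a number $\eta(C,E)$ to variables $C,E$ in a model. Two measures are *ordinally equivalent* if they rank all cause-effect pairs alike.

**Formality** There is a function $f:[0,1]^3\to[-1,1]$ such that $\eta(C,E)=f(c;x,y)$, where $c=p(C)$ and $(x,y)$ is the profile of $C$ for $E$.

Sprenger also takes $f$ to be measurable, and he intends Formality to incorporate two standing axioms: $\eta$ is continuous (Axiom I), and its range is $[-1,1]$ (Axiom II). Of these further requirements I keep only the following consequence of Axiom II.

**Non-Degeneracy** The measure $\eta$ takes at least one value strictly between 0 and 1.

## 3 The Representation Theorems

The remaining conditions are Sprenger's, under his names. Two of them characterize Pearl's measure.

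**Competing Causes I** In any model, $\eta(C_1,E)>\eta(C_2,E)$ if and only if $p(E|do(C_1))>p(E|do(C_2))$.

**Conditional Equivalence** Effects that are logically equivalent given $C$ are caused by $C$ with equal strength.

**Theorem 1** (Sprenger's Theorem 2). *If $\eta$ satisfies Formality, Competing Causes I and Conditional Equivalence, then it is ordinally equivalent to $\eta_*(C,E)=p(E|do(C))$.*

The main theorem uses three other conditions.

**Competing Causes II** There is a real function $G$ on profiles such that $\eta(C_1,E)>\eta(C_2,E)$ if and only if $G$ is larger at the profile of $C_1$ for $E$ than at that of $C_2$ for $E$.

I use only the consequence that, within a single model, two variables with the same profile for $E$ have the same strength for $E$.

**Inference to the Only Explanation** A profile $(x,0)$ with $x>0$ has non-negative strength, and a profile $(0,y)$ with $y>0$ has non-positive strength.

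Here I use only the case of a perfect preventer, $f(c;0,1)\le 0$.

**Multiplicativity along Single Paths** In a model with graph $C\to X\to E$, we have $\eta(C,E)=\eta(C,X)\cdot\eta(X,E)$.

**Theorem 2** (Sprenger's Theorem 3). *Let $\eta$ satisfy Formality, Non-Degeneracy, Competing Causes II, Inference to the Only Explanation and Multiplicativity along Single Paths. Then $\eta$ is ordinally equivalent to*
$$\eta_d(C,E)=p(E|do(C))-p(E|do(\neg C)).$$
*More precisely, $\eta=\operatorname{sgn}(\eta_d)\,|\eta_d|^r$ for some $r>0$.*

Conversely, every such signed power satisfies the five conditions, since gaps multiply along a chain.

Non-Degeneracy costs no generality, because the conclusion implies it. If a multiplicative $\eta$ is ordinally equivalent to $\eta_d$, then a chain of two links with profile $(t,0)$ has a strength that is a square. As $t$ varies, we obtain infinitely many values in $[0,1]$. Nor can the condition be omitted: $\eta\equiv0$ and $\eta=\operatorname{sgn}(\eta_d)$ satisfy the other four.

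The theorem also covers the reading on which Axiom II merely bounds $\eta$, provided that $f$ is continuous and not identically zero. For if $f(c;x,y)\ne0$, placing a link $(1,0)$ in front of the link $(x,y)$ shows that $f(c;1,0)=1$. Since $f(c;0,1)\le0$, the intermediate value theorem gives Non-Degeneracy.

## 4 Discussion

The proof of Theorem 2 has three steps: removing the base rate, reducing to the gap, and showing that strength increases with the gap.

The simplification lies in the second step. The chain equation, the reversal of signs and the factorization of a profile into two links with a zero entry all occur in Sprenger's proof. He goes on to split the factors further, which takes him outside the unit square and requires an extension of the function to $\mathbb R^2$ that he asserts but does not construct. I exchange the two factors instead. The extension and the calculation built on it disappear, and the same identity supplies the equation needed for the third step.

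The other two steps close gaps in the original argument. For the first, Sprenger posits a collider whose two causes have the same profile $(x,y)$ and different base rates $c_1,c_2$. If the causes are independent roots, then $p(E)=c_ix+(1-c_i)y$ for both $i$, which forces $x=y$. I use a different model. This step is immediate if Competing Causes II may compare causes across models, and then the second and third steps are the whole proof. For monotonicity, Sprenger uses an additivity identity that fails for the admissible measure $\eta_d^3$. I use Cauchy's classical argument for power laws (see Aczél, 1966).

The underlying algebra is familiar. Profiles are $2\times2$ stochastic matrices, or binary channels, and the gap is the determinant. Their monoid is studied by Martin, Moskowitz and Allwein (2010) and Mislove (2012). Exchanging factors is a standard device for showing that a multiplicative function on all real matrices depends only on the determinant (for that result in the $2\times2$ case, see Gołąb, 1959). The point here is that a single exchange suffices and involves only genuine probabilities. Theorem 1 is a causal version of Schippers' theorem, and I claim no novelty for the use of a conjunction in its proof.

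Both proofs are confined to binary variables. Which ordinal conclusions survive for variables with more values is a natural next question.

## Proofs of the Theorems

### Proof of Theorem 1 (Pearl's Causal Effect Measure)

Take a model $C\to E$ with base rate $c$ and profile $(x,y)$, and add the variable $C\wedge E$. It is equivalent to $E$ given $C$, and the profile of $C$ for it is $(x,0)$. By Conditional Equivalence, $f(c;x,y)=f(c;x,0)$. So $f$ does not depend on $y$.

Next take three unconnected variables $C_1,C_2,E$ with probabilities $c_1,c_2,x$. Competing Causes I gives $f(c_1;x,x)=f(c_2;x,x)$. Hence $f(c;x,y)=F(x)$ for some function $F$.

Finally, take a chain $C_1\to C_2\to E$ in which $C_2$ takes the value opposite to $C_1$ and has profile $(y,x)$ for $E$. Then $p(E|do(C_1))=x$ and $p(E|do(C_2))=y$. By Competing Causes I, $F(x)>F(y)$ if and only if $x>y$. □

### Proof of Theorem 2 (Eells' Difference Measure)

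Let the links of a chain $C\to X\to E$ have arbitrary profiles $A=(a,a')$ and $B=(b,b')$. The profile of $C$ for $E$ is then
$$A*B=\big(ab+(1-a)b',\;a'b+(1-a')b'\big),$$
whose gap is the product of the gaps of $A$ and $B$. With $c=p(C)$, Multiplicativity says that
$$f(c;A)\cdot f\big(ca+(1-c)a';B\big)=f(c;A*B).\tag{1}$$
By Non-Degeneracy, some profile $P$ has strength $\lambda\in(0,1)$ at some base rate.

**Step 1: The base rate is irrelevant.** First let $|x-y|<1$, and put $w=1-|x-y|>0$. Take independent roots $C_1$ and $W$ with probabilities $c$ and $w$. Let $C_2$ have parents $C_1,W$, and let $E$ have parents $C_2,W$, with these tables:

- If $W$ is false, $C_2$ copies $C_1$, and $E$ copies $C_2$ (if $x\ge y$) or its negation (if $x<y$).
- If $W$ is true, $C_2$ has an arbitrary probability $u$ and $E$ has probability $\min(x,y)/w\le1$, whatever the values of their other parents.

Both $C_1$ and $C_2$ have profile $(x,y)$ for $E$, so Competing Causes II gives[^2]
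$$f(c;x,y)=f\big((1-w)c+wu;\,x,y\big)\qquad\text{for all }c,u\in[0,1].$$
Thus $f(\,\cdot\,;x,y)$ is constant on every subinterval of $[0,1]$ of length $w$, and hence on $[0,1]$.

This covers all profiles except $(0,1)$ and $(1,0)$. It covers $P$, because $f(c;0,1)\le0$, while $f(c;1,0)$ equals its own square by (1). It therefore covers $A*P$ for every $A$. So $f(c;A)=f(c;A*P)/\lambda$ is independent of $c$ for every $A$. Writing $g(A)$ for this value, we have
$$g(A)\,g(B)=g(A*B).\tag{2}$$

**Step 2: Only the gap matters.** By (2), $g(y,x)=g(0,1)\,g(x,y)$. Applying this twice to $P$ gives $g(0,1)^2=1$. By Inference to the Only Explanation, $g(0,1)=-1$, so $g(y,x)=-g(x,y)$.

Now exchange two links. For all $s,t\in[0,1]$, equation (2) gives
$$\boxed{\,g(s-st,\,s)=g(t,0)\,g(0,s)=g(0,s)\,g(t,0)=g(0,\,st).\,}\tag{3}$$
Put $h(t)=g(t,0)=-g(0,t)$, so that $h(0)=0$ and $h(1)=1$. Every profile $(x,y)$ with $x\le y$ has the form $(s-st,s)$, with $st=y-x$. The outer terms of (3), together with $g(y,x)=-g(x,y)$, therefore yield
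$$g(x,y)=\operatorname{sgn}(x-y)\,h(|x-y|)\qquad\text{for all }x,y\in[0,1].$$
The last equality in (3) yields $h(st)=h(s)h(t)$.

**Step 3: The function $h$ is a power.** We have $h(t)=h(\sqrt t)^2\in[0,1]$. Hence $h(st)\le h(s)$, and $h$ is non-decreasing. Since $g(P)=\lambda$, there is a $\tau\in(0,1)$ with $h(\tau)=\lambda$. For positive integers $m,n$ we have $h(\tau^{m/n})^n=\lambda^m$. So $h(\tau^q)=\lambda^q$ for all rational $q>0$, and by monotonicity for all real $q>0$. Thus $h(t)=t^r$ on $[0,1]$, with $r=\log\lambda/\log\tau>0$.

It follows that $\eta=\operatorname{sgn}(\eta_d)\,|\eta_d|^r$, which is a strictly increasing function of $\eta_d$. □

[^2]: Nothing depends on letting one competing cause influence the other. One can instead add a root $U$ with probability $c$, let $C_1$ copy $U$, and let $C_2$ copy $U$ when $W$ is false. When $W$ is false, $E$ is then the sum of $U,C_1,C_2$ modulo 2, negated if $x<y$. The base rates and profiles are unchanged.

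## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press, New York.

Cheng, P. W. (1997). From Covariation to Causation: A Causal Power Theory. *Psychological Review*, 104(2):367–405.

Eells, E. (1991). *Probabilistic Causality*. Cambridge University Press, Cambridge.

Fitelson, B. and Hitchcock, C. (2011). Probabilistic Measures of Causal Strength. In Illari, P. M., Russo, F., and Williamson, J., editors, *Causality in the Sciences*, pages 600–627. Oxford University Press, Oxford.

Gołąb, S. (1959). Sur l'équation $f(X)\cdot f(Y)=f(X\cdot Y)$. *Annales Polonici Mathematici*, 6:1–13.

Good, I. J. (1961). A Causal Calculus (I). *British Journal for the Philosophy of Science*, 11(44):305–318.

Martin, K., Moskowitz, I. S., and Allwein, G. (2010). Algebraic Information Theory for Binary Channels. *Theoretical Computer Science*, 411:1918–1927.

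Mislove, M. (2012). Probabilistic Monads, Domains and Classical Information. arXiv:1207.7150.

Pearl, J. (2000). *Causality*. Cambridge University Press, Cambridge.

Schippers, M. (2016). A Representation Theorem for Absolute Confirmation. Manuscript, as cited in Sprenger (2016).

Sprenger, J. (2016). Foundations for a Probabilistic Theory of Causal Strength. Preprint of February 3, 2016. PhilSci-Archive 11927.

Sprenger, J. (2018). Foundations of a Probabilistic Theory of Causal Strength. *Philosophical Review*, 127(3):371–398.
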